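# A One-Induction Proof of the Jacobi and Gauss–Seidel Parallel Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a monotone mapping have a fixed point that attracts all of its Jacobi iterates. Tsitsiklis proved two results showing that, from suitable initial vectors, updating only some components at each stage gains either nothing or a bounded number of stages over updating all of them. We prove both results by one short induction. The proof removes a hypothesis from the second result and gives the smallest lag valid for all update schedules.

## 1. INTRODUCTION.

With one processor per component, a Jacobi step of the iteration $x := f(x)$ takes one stage, while a Gauss–Seidel sweep may take several. Smart and White [2] showed that, for nonnegative linear iterations, Gauss–Seidel then has no advantage in speed. Tsitsiklis [1] extended this to monotone mappings and arbitrary update schedules, assuming that the Jacobi iteration converges to a fixed point $x^*$ from every start. His Proposition 1 says that Jacobi is never behind if $f(x(0)) \le x(0)$. His Proposition 2 says that it is at most a constant number of stages behind if $x(0) > x^*$ and some $\overline{x} \ge x(0)$ satisfies $f(\overline{x}) \le \overline{x}$.

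The proof in [1], which is the simplest earlier one known to us, rests on a decreasing Jacobi sequence. The first result takes two inductions: one to show that the sequence decreases, and one to make the comparison. The second is reduced to the first by means of two auxiliary sequences and three more inductive arguments.

In this note, we compare a Jacobi iterate with the *entire past* of the other iteration. No decreasing sequence is then needed, and a single induction gives both results, with no auxiliary sequences and no $\overline{x}$. Trapping iterates in a product set is a standard device from the asynchronous convergence theory of Bertsekas [3] (see also [4]). There, shrinking sets contain the future of the iteration and guarantee progress; here, the sets contain its past and limit progress. Related rate comparisons for asynchronous linear iterations are given by Elsner and Neumann [5]. Our proof uses no result from these works.

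## 2. COMPARISON RESULTS.

We keep the notation of [1]. Vector inequalities, including strict ones, are required to hold in every component. Fix $f : \Re^n \to \Re^n$ and an initial vector $x(0)$. A *schedule* $U$ is a sequence of sets $U(t) \subset \{1,\ldots,n\}$, $t \ge 0$. It generates the sequence given by $x^U(0) = x(0)$ and

$$x_i^U(t+1) = \begin{cases} f_i\big(x^U(t)\big), & i \in U(t),\\ x_i^U(t), & i \notin U(t). \end{cases} \tag{1}$$

The Jacobi schedule $J$ updates every component at every stage, so that $x^J(t+1) = f\big(x^J(t)\big)$.

**Assumption 1:** a) The mapping $f$ has a fixed point $x^*$, and $x^J(t) \to x^*$ from every initial vector.

b) Whenever $x \le y$, we have $f(x) \le f(y)$.

**Proposition 1:** Let Assumption 1 hold, and suppose that either

(i) $f(x(0)) \le x(0)$ and $K = 0$, or

(ii) $K \ge 0$ is an integer such that $x^J(s) \le x(0)$ for all $s \ge K$.

Then, for every schedule $U$,

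$$x^* \le x^J(t+K) \le x^U(t), \qquad \forall t \ge 0. \tag{2}$$

If $x(0) > x^*$, an integer $K$ as in (ii) exists.

**Proof:** We show by induction on $t$ that

$$y = x^J(t+K) \ \text{ is a lower bound for } \ x^U(0), \ldots, x^U(t). \tag{3}$$

For $t = 0$, this holds by the choice of $K$. Suppose that it holds for $t$. Then $f(y) = x^J(t+1+K)$ is a lower bound for

$$x(0), \ f\big(x^U(0)\big), \ \ldots, \ f\big(x^U(t)\big). \tag{4}$$

Indeed, monotonicity covers every vector but the first, and $f(y) \le x(0)$ follows from $f(y) \le f(x(0)) \le x(0)$ under (i), and from the choice of $K$ under (ii). By Eq. (1), every value held by a component up to time $t+1$ was copied from the same component of a vector in the list (4). Hence $f(y)$ is a lower bound for $x^U(0), \ldots, x^U(t+1)$, which completes the induction.

Letting $t \to \infty$ in (3) with $U = J$ shows that $x^*$ lies below every Jacobi iterate. This is the remaining inequality in (2). Finally, if $x(0) > x^*$, the convergence $x^J(s) \to x^*$ gives $x^J(s) \le x(0)$ for all large $s$. **Q.E.D.**

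Case (i) is Proposition 1 of [1]. Case (ii), with the last assertion, is Proposition 2 of [1] without the hypothesis on $\overline{x}$. The versions with all inequalities reversed follow by applying the result to the mapping $x \mapsto -f(-x)$. This completes the proof of the results of [1]. We next show that the lag cannot be improved.

**Proposition 2:** Let Assumption 1 hold, and let $K \ge 0$ be an integer. Then Eq. (2) holds for every schedule if and only if $K$ satisfies (ii). The same is true if we admit only schedules that update every component infinitely often.

**Proof:** Sufficiency is Prop. 1. For necessity, fix $s \ge K$, and let $U$ update nothing during the first $s-K$ stages and everything afterwards. At $t = s-K$, Eq. (2) gives $x^J(s) \le x^U(s-K) = x(0)$. **Q.E.D.**

The hypothesis on $\overline{x}$ does not follow from the others. (See Rüffer [6] for a study of the set $\{x \mid f(x) \le x\}$ for monotone mappings.) Take

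$$f(x_1,x_2) = \big(\max\{0,\ x_1+x_2-1\},\ 0\big), \qquad x(0) = (2,2).$$

This mapping is monotone. After one Jacobi step, $x_2$ is zero, and each later step replaces $x_1$ by $\max\{0, x_1-1\}$. Thus Assumption 1 holds with $x^* = 0$. Every $\overline{x} \ge x(0)$ has $f_1(\overline{x}) \ge \overline{x}_1 + 1$, so neither result of [1] applies. The Jacobi iterates are $(2,2), (3,0), (2,0), (1,0), (0,0), \ldots$, so Eq. (2) holds with $K = 2$.

On the other hand, $x(0) > x^*$ cannot be weakened to $x(0) \ge x^*$. Take $f(x_1,x_2) = (x_2/2,\ x_1/2)$ and $x(0) = (1,0)$. The choice $U(0) = \{1\}$ reaches $x^* = 0$ in one stage. Every Jacobi iterate has a positive component, so Eq. (2) fails for every $K$.

## 3. APPLICATIONS.

Under the hypotheses of Prop. 1, Eq. (2) gives

$$\|x^U(t) - x^*\|_\infty \ge \|x^J(t+K) - x^*\|_\infty, \qquad \forall t \ge 0.$$

Consequently, if $\|x^J(t) - x^*\|_\infty^{1/t}$ converges to $\rho$, every schedule satisfies

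$$\liminf_{t\to\infty} \|x^U(t) - x^*\|_\infty^{1/t} \ge \rho. \tag{5}$$

The rate comparison of [1] therefore holds under Assumption 1 for every $x(0) > x^*$ and, by symmetry, for every $x(0) < x^*$.

As an example, let $f(x) = Ax + b$, where $A$ is nonnegative and has spectral radius $\rho(A) < 1$, so that Assumption 1 holds. If $e = x(0) - x^* > 0$, then $x^J(t) - x^* = A^t e$ and

$$\big(\min_i e_i\big)\, \|A^t\|_\infty \le \|A^t e\|_\infty \le \big(\max_i e_i\big)\, \|A^t\|_\infty .$$

Since $\|A^t\|_\infty^{1/t} \to \rho(A)$ by Gelfand's formula, Eq. (5) holds with $\rho = \rho(A)$. This is the Smart–White comparison as derived in [1], obtained here without irreducibility or the Perron–Frobenius theorem.

Proposition 1 also holds when processors use outdated information. Suppose that an update at stage $t$ evaluates $f_i$ at a vector $z$ with components $z_j = x_j^U(\tau_j)$, where the times $0 \le \tau_j \le t$ may depend on $i$ and $t$. The lower bound $y$ in (3) satisfies $y \le z$, and so $f(y) \le f(z)$. We may therefore add all such vectors $f(z)$ to the list (4), and the proof is otherwise unchanged.

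Finally, the induction uses only the componentwise order, so it allows infinite entries. Under (i), it gives $x^J(t) \le x^U(t)$ for the Bellman–Ford iteration started from infinite distance estimates, as treated in [1]. As in that paper, all of these comparisons count parallel stages, and they bear on running time only when all components can be updated in one stage.
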